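# FINITE AND INFINITE SEGMENTATIONS IN NONCONVEX COLOR IMAGE RESTORATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonconvex regularization is expected to restore an image and, at the same time, to divide it into finitely many regions with neat edges. We study this property for color images on a square, with colors in a compact set, in the continuum model where an edge of contrast $t$ costs $\phi(t)$ per unit length. We assume that $\phi(\sqrt s)^2$ is a Bernstein function without constant or linear part, as it is for many standard potentials. Suppose first that $\phi$ behaves like $t^p$ at the origin, $0<p<1$, and that the fidelity term has a bounded gradient, as in the denoising or deconvolution of bounded data. We prove that minimizers exist and that each has $O(1+\lambda^2)$ regions, where $\lambda$ is the fidelity weight. The regions meet at triple junctions, and the edge contrast has a positive lower bound. The constants do not depend on the number of channels. Suppose instead that $\phi$ is $C^3$ up to the origin, like the four model potentials of half-linear regularization, and that the color set has interior points in $\mathbb R^m$, $m\ge2$. For every large $\lambda$ we construct a bounded datum whose unique denoised image has infinitely many colors.

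*2020 Mathematics Subject Classification.* 49Q20, 49Q10, 68U10, 94A08.

*Key words and phrases.* Color restoration, segmentation, nonconvex regularization, minimal partitions, calibrations.

## 1. Introduction

A variational restoration method recovers an image $u$ from degraded data $f$ by minimizing the sum of a regularization term and a fidelity term. Concave potentials are popular in the regularization term because they seem to deliver a segmentation as well, without the number of regions or their colors being prescribed.

Following Nikolova, Ng and Tam [17], Coll, Duran and Sbert [5] made this property a main motivation for their half-linear regularization. Their method requires a potential $\phi$ with finite slope at the origin, and they apply it to both grayscale and color images. The justification offered is a lower bound for the nonzero discrete gradients of a grayscale minimizer [5, Theorem 3.2], in whose proof one constant depends on the minimizer itself. Lower bounds for potentials with infinite slope were obtained by Zeng and Wu [21].

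On a grid every image has finitely many regions. To ask whether the model segments independently of the resolution, we use its continuum form

$$J(u)=\int_{S_u}\phi(|u^+-u^-|)\,d\mathcal H^1+\frac\lambda2\|Au-f\|^2,\tag{1}$$

where $u$ varies only by jumps, $S_u$ is its jump set, and $u^\pm$ are its traces. Hintermüller, Valkonen and Wu [9] studied this regularizer and showed that an infinite slope at the origin excludes diffuse variation. This still allows infinitely many regions, since faint edges cost almost nothing.

Finiteness is known in several related settings. It holds when all edges have the same cost [13, 16]. For scalar signals on an interval and potentials such as $t/(1+t)$, Giga et al. proved that every minimizer has finitely many jumps if the datum is continuous [7], and that some minimizer does if it is bounded [8]. The vector-valued and multidimensional cases are listed as open problems in [7]. Spadaro [20] treated circle-valued maps in the plane, with finitely many boundary values and no fidelity term. The arguments of [7, 8, 20] depend on the set of values being one-dimensional. For color images, Cristoferi and Fonseca [6] obtained regularity results when the number of colors is fixed in advance.

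In this work the colors range over a compact subset of $\mathbb R^m$. We assume that $\phi$ satisfies condition (H1) below, which makes $\phi(|a-b|)$ a Hilbert space distance. This condition holds for $t^p$ with $0<p<1$ and for the four potentials $\phi_1,\dots,\phi_4$ of [5]. Our contributions are the following.

- If $\phi$ behaves like $t^p$ at the origin, $0<p<1$, and the fidelity term has a bounded gradient, then every minimizer of (1) is a finite segmentation. We bound the number of regions from above and the edge contrast from below, independently of $m$.
- If $\phi$ is $C^3$ up to the origin, $m\ge2$ and the color set has interior points, then finiteness fails for large $\lambda$ and suitable bounded data, already in denoising. The unique minimizer has infinitely many colors and arbitrarily faint edges.
- Consequently, the potentials $\phi_i(t^p)$, $0<p\le1$, segment all color data in denoising if and only if $p<1$. The exponent that fails is the only one admitted by half-linear regularization.

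The positive result rests on a way of removing a small region. We divide it among its neighbors by weighted distances to its sides. In the limit this costs nothing, and it creates a junction that cannot be minimal. The negative result rests on rigidity. With two channels, the directions of two adjacent edges determine the color of a region from the colors of its neighbors.

Several tools come from earlier work. Hilbert embeddings were used to exclude junctions of degree four or more by Cherkashin and Petrov [4] and in [20], and Lemma 3.1 is that argument. The regularity theory for a fixed finite set of colors follows [11, 15, 20], and its constants depend on that set. Section 4 starts from paired calibrations [10], combined with a fidelity term as in [1].

The paper is organized as follows. Section 2 states the assumptions and the results. Section 3 proves finite segmentation, and Section 4 constructs the infinite one. Section 5 contains concluding remarks. Two proofs of a standard nature are given in the appendices.

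## 2. The general minimization problem

Let $\Omega=(0,1)^2$, and let $K\subset\mathbb R^m$ be a nonempty compact set of diameter at most $L$, for instance the RGB cube. We denote by $X(K)$ the set of maps $u\in BV(\Omega;\mathbb R^m)$ with values in $K$ such that

$$Du=[u]\otimes\nu_u\,\mathcal H^1\llcorner S_u,\qquad [u]=u^+-u^-.$$

We refer to [2] for functions of bounded variation. We write $R(u)$ for the first term of (1), and $R(u;B)$ for its part in a set $B$. The problem is to minimize $J$ over $X(K)$.

The operator $A$ is linear and bounded from $L^2(\Omega;\mathbb R^m)$ to a Hilbert space containing $f$. We require

**(H0)** $\|A^*(Au-f)\|_\infty\le G$ for some constant $G$ and all measurable $u:\Omega\to K$.

This holds if $f$ is bounded and $A$ is the identity or a convolution with an integrable kernel.

### 2.1. Assumptions on the potential function

We always assume

**(H1)** $\phi\ge0$ and $\phi(t)^2=\int_0^\infty(1-e^{-st^2})\,d\mu(s)$, where $\mu\neq0$ is a positive measure on $(0,\infty)$ with $\int\min\{1,s\}\,d\mu<\infty$.

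We compare two behaviors at the origin:

**(H2)** There is $p\in(0,1)$ such that $\phi(st)/\phi(t)\to s^p$ as $t\downarrow0$, for every $s>0$.

**(H3)** $\phi\in C^3([0,\infty))$.

The potentials of [5] are

$$\phi_1=\frac t{\sqrt{1+t^2}},\quad \phi_2=\frac t{1+t},\quad \phi_3=\ln(1+t),\quad \phi_4=(1+t)^\gamma-1\quad(0<\gamma<1).$$

They satisfy (H3), while $t^p$ and $\phi_i(t^p)$ satisfy (H2) for $0<p<1$.

All these functions satisfy (H1). Indeed, $\phi_2,\phi_3,\phi_4$ are positive mixtures of the functions $t/(t+r)$, $r>0$, so they preserve the open first quadrant of $\mathbb C$. Hence $z\mapsto\phi_i(z^{p/2})^2$ preserves the upper half-plane for $0<p\le1$ and $i=2,3,4$. So do $z^p$ and $\phi_1(z^{p/2})^2=z^p/(1+z^p)$. By [18, Theorem 6.2] these are Bernstein functions. In the cases listed they vanish at zero and are sublinear at infinity, which gives (H1).

Under (H1), $\phi$ is continuous and increasing, and $\phi(t)/t$ is strictly decreasing. Therefore

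$$\phi(t+s)-\phi(t)\le s\,\frac{\phi(t+s)}{t+s}.\tag{2}$$

If (H2) also holds, then $\sup_{0<s\le L}\phi(2s)/(2\phi(s))=1-\sigma$ for some $\sigma>0$. In that case $\phi(t)/t\to\infty$ as $t\downarrow0$, and (2) gives

$$\phi(t+s)\le\phi(t)+(1-\sigma)\phi(s),\qquad 0<s\le t\le L.\tag{3}$$

Put $d(a,b)=\phi(|a-b|)$. By (H1) and Schoenberg's theorem [19], there is a map $\Phi$ from $\mathbb R^m$ to a Hilbert space with $d(a,b)=\|\Phi(a)-\Phi(b)\|$. *The images of distinct colors are affinely independent.* Indeed, if $\sum c_i=0$ and not all $c_i$ vanish, the strict positive definiteness of Gaussian kernels gives

$$\Big\|\sum_i c_i\Phi(a_i)\Big\|^2=\frac12\int\sum_{i,l}c_ic_l\,e^{-s|a_i-a_l|^2}\,d\mu(s)>0.$$

In particular, $d$ satisfies the strict triangle inequality. For $b,c\neq a$, let $\angle_a(b,c)$ be the angle between $\Phi(b)-\Phi(a)$ and $\Phi(c)-\Phi(a)$.

### 2.2. Properties of the minimizers

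To treat the boundary, we extend images by even reflection to the torus $\mathbb T=\mathbb R^2/2\mathbb Z^2$.

We call $u$ a *regular segmentation* if it is locally constant on $\mathbb T$ outside finitely many embedded $C^{1,1}$ arcs or closed curves, called *edges*, with the following properties. The colors on the two sides of an edge differ. Edges meet only at their endpoints, called *vertices*, and exactly three meet at each vertex. At a vertex with colors $a,b,c$,

$$\text{the sector of color } a \text{ has opening }\ \pi-\angle_a(b,c).\tag{4}$$

The *regions* are the components of the complement of the edges in $\mathbb T$. Folding $\mathbb T$ onto $\overline\Omega$ shows that there are no more components in $\Omega$ than in $\mathbb T$.

**Theorem 2.1.** *Assume (H0), (H1) and (H2), and let $\Lambda=\max\{1,\lambda G\}$. Then:*

i) *$J$ attains its minimum on $X(K)$.*

ii) *Every minimizer is a regular segmentation with at most $C\Lambda^2$ regions, where $C$ depends only on $\phi$ and $L$.*

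iii) *Every edge of a minimizer has contrast $|[u]|\ge\theta$, where $\theta>0$ depends only on $\phi$, $L$ and $\Lambda$.*

**Theorem 2.2.** *Assume (H1) and (H3). Let $m\ge2$, let $K$ have nonempty interior, and let $A=I$. There exist $u\in X(K)$, $g\in L^\infty(\Omega;\mathbb R^m)$ and $\lambda_0>0$ with the following properties.*

i) *The image $u$ has infinitely many colors, each taken on a nonempty open set, and it has edges of arbitrarily small contrast.*

ii) *For every $\lambda\ge\lambda_0$, the datum $f=u+g/\lambda$ takes values in $K$, and*

$$J(v)\ge J(u)+\frac\lambda8\|v-u\|_2^2\qquad\text{for all } v\in X(K).$$

*In particular, $u$ is the unique minimizer.*

The two theorems immediately give the following dichotomy.

**Corollary 2.3.** *Let $K=[0,1]^m$ with $m\ge2$, let $A=I$, and let $\phi(t)=\phi_i(t^p)$ with $1\le i\le4$ and $0<p\le1$. Then $J$ has a minimizer with finitely many colors, for every $\lambda>0$ and every measurable $f:\Omega\to K$, if and only if $p<1$.*

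**Remark 1.** The order $\Lambda^2$ is optimal. Take $K=\{0,1\}$, $A=I$ and $f=1_E$, where $E$ is a union of discs of radius $r$ whose doubles are disjoint and lie in $\Omega$. The normal to $\partial E$ extends to a field supported in the doubled discs, with length at most $1$ and divergence at most $2/r$ in modulus. Hence $\mathrm{Per}(F)\ge \mathrm{Per}(E)-\frac2r|E\triangle F|$ for all $F$, and $f$ is the minimizer when $r>4\phi(1)/\lambda$.

**Remark 2.** Under (H3) one often extends $J$ to $BV$ by charging the diffuse part of $Du$ in some matrix norm [7]. For the data of Theorem 2.2, no such extension has a minimizer with finitely many colors, because $u$ remains a better competitor.

We shall use the following lemma, which is proved in Appendix A. It holds on $\Omega$ and on $\mathbb T$.

**Lemma 2.4.** *Assume (H1).*

i) *Every $u\in X(K)$ with $R(u)<\infty$ is a uniform limit of maps $v_n\in X(K)$ with finitely many values such that $\limsup R(v_n)\le R(u)$.*

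ii) *If $u_n\in X(K)$ have at most $N$ values and $\sup R(u_n)<\infty$, then a subsequence converges in $L^1$ to some $u\in X(K)$ with at most $N$ values, and $R(u)\le\liminf R(u_n)$.*

## 3. Segmentation by power-like potentials

In this section we assume (H1) and (H2). For $\Lambda\ge1$, we call $u\in X(K)$ *$\Lambda$-minimal* if

$$R(u)\le R(v)+\Lambda\|u-v\|_1\qquad\text{for all } v\in X(K).\tag{5}$$

By (H0), the fidelity term is $\lambda G$-Lipschitz for the $L^1$ distance on $X(K)$. Hence minimizers of $J$ satisfy (5) with $\Lambda=\max\{1,\lambda G\}$. Applying (5) in each quarter of $\mathbb T$ shows that the reflected image satisfies (5) on $\mathbb T$.

In Sections 3.1–3.3, $K$ is finite and $u$ is $\Lambda$-minimal on $\mathbb T$. Our aim is an estimate that does not depend on $K$.

### 3.1. Finitely many colors

**Lemma 3.1.** *Let $w$ be constant on each of $n\ge2$ sectors that fill the plane around the origin, with different colors on consecutive sectors. Suppose that no compactly supported polygonal modification using the colors of $w$ lowers $R$. Then $w$ consists of two half-planes, or of three sectors satisfying (4).*

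*Proof.* Let $c_i$ and $\alpha_i$ be the colors and the openings, in cyclic order. The exterior angles of the closed polygon $\Phi(c_1),\dots,\Phi(c_n)$ are $\alpha_i'=\pi-\angle_{c_i}(c_{i-1},c_{i+1})$.

We claim that $\alpha_i'\le\alpha_i$. We may assume $\alpha_i<\pi$. Let $e_\pm$ be the unit direction of the ray between $c_i$ and $c_{i\pm1}$, and put

$$F=d(c_i,c_{i-1})e_-+d(c_i,c_{i+1})e_+.$$

Move the tip of sector $i$ to $\delta F/|F|$, keeping the points $e_\pm$ fixed. Join the new tip to the origin by an interface between $c_{i-1}$ and $c_{i+1}$. The energy changes by $\delta\,(d(c_{i-1},c_{i+1})-|F|)+O(\delta^2)$. Thus $|F|\le d(c_{i-1},c_{i+1})$, which is the claim by the law of cosines.

Fenchel's theorem states that the exterior angles of a closed polygon in Euclidean space add up to at least $2\pi$, with equality only if the polygon is planar [14]. Hence $\alpha_i'=\alpha_i$ for all $i$, and affine independence leaves at most three colors.

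With two colors every $\alpha_i'$ equals $\pi$, so $n=2$. With three colors, each $\alpha'_i$ is at least the exterior angle of their triangle at $\Phi(c_i)$. These three angles already add up to $2\pi$, so $n=3$. ∎

The next result is proved in Appendix B. Like Lemma 3.1, it needs only (H1).

**Proposition 1.** *If $K$ is finite, every $\Lambda$-minimal map is a regular segmentation whose edges have curvature at most $\kappa=\Lambda L/\phi(L)$.*

A region lies on only one side of each edge and occupies at most one sector at each vertex. Its boundary is therefore a union of disjoint simple closed curves.

### 3.2. Regions are not thin

**Lemma 3.2.** *For every $k$ there is $c_k\in(0,1)$, depending only on $k,\phi,L$, with the following property. Let a region $U$ have at most $k$ edges, and let one of them contain an arc of length $r\le c_k/\Lambda$. Then $U$ contains a disc of radius $c_kr$ whose center is within distance $r$ of that arc.*

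*Proof.* Let $\delta>0$ be small, depending on the constant $\sigma$ of (3). Choose $c_k\le\delta/(10k)$ so small that $\kappa r\le\delta$, and put $s=r/(10k)$.

Take $k+1$ equally spaced points on the arc, including its ends. The discs of radius $4s$ around them are disjoint. Since $U$ has at most $k$ vertices, one of these discs, $B$, contains none. The components of $\partial U\cap B$ are disjoint arcs ending on $\partial B$, and along each of them the tangent turns by at most $\delta$.

Choose coordinates centered in $B$ so that the arc through the origin is horizontal there and has $U$ above it. Suppose that $U$ does not contain the disc of radius $\delta s$ centered at $(0,2\delta s)$. Then a second arc passes above the first through a point with $|x_1|\le\delta s$ and $x_2\le3\delta s$.

Any arc that comes within $O(\delta s)$ of the first one at a point with $|x_1|\le s$ has slope $O(\delta)$, since otherwise the two would cross in $B$. It is therefore a graph over $[-s,s]$. Taking the lowest such graph above the first arc, we obtain a strip contained in $U$. Its height is $O(\delta s)$ and its long sides have length $2s(1+O(\delta))$.

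Let $a$ be the color of $U$. Let $b,b'$ be the colors beyond the long sides, with $|b-a|\le|b'-a|$, and put $\tau=d(a,b)$. Give the strip the color $b$. One long side disappears. By (3), the cost per unit length of the other increases by at most $(1-\sigma)\tau$. The two ends cost $O(\delta s\tau)$. So $R$ decreases by at least $s\tau(2\sigma-O(\delta))$.

The last term of (5) is $O(\Lambda|b-a|\delta s^2)=O(\delta s\tau)$. This contradicts (5) for small $\delta$. ∎

### 3.3. Regions are not small

The following proposition is the main step. The contrasts along the edges of $U$ may be arbitrarily small and of different orders of magnitude.

**Proposition 2.** *For every $k$ there is $\varepsilon_k>0$, depending only on $k,\phi,L$, such that every boundary component of a region $U$ with at most $k$ edges has length at least $\varepsilon_k/\Lambda$.*

*Proof.* Suppose not. Then there are $\Lambda_j$-minimal maps $u_j$, with arbitrary finite color sets of diameter at most $L$, and regions $U_j$ with at most $k$ edges, such that a component of $\partial U_j$ has length $r_j$ with $\Lambda_jr_j\to0$. We pass to subsequences freely.

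*Step 1. The limit polygon.* Orient $\partial U_j$ with $U_j$ on its left. By (4) it turns left at every vertex. Along edges of total length $O(r_j)$ it turns by $o(1)$. A component of length $O(r_j)$ therefore cannot have total turning $-2\pi$, so it encloses $U_j$.

This applies to the given component. Any other component would lie inside it and would bound a hole of $U_j$. It would consist of at most $k$ almost straight edges of length $O(r_j)$, which we have just excluded. Hence $\partial U_j$ is a single curve.

We may assume that $U_j$ has color $0$ and exactly $k$ edges. After an isometry, the neighboring colors $b_1^j,\dots,b_k^j$, listed in cyclic order, lie in $\mathbb R^k$.

Translate $U_j$ and dilate it by $1/r_j$. Its edges converge to segments $\Gamma_i$ of lengths $\ell_i\ge0$. Their inner normals converge uniformly to vectors $n_i$, also when $\ell_i=0$. By (4), $n_{i+1}$ is obtained from $n_i$ by a rotation through the angle

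$$\theta_i=\lim_j\angle_0(b_i^j,b_{i+1}^j)\ge0,\qquad\text{and}\qquad \sum_i\theta_i=2\pi.$$

By Lemma 3.2 the dilated regions contain discs of a fixed radius. The segments therefore bound a nonempty open convex polygon $Q$, and each $n_i$ is the inner normal of a supporting line through $\Gamma_i$.

The angle between $n_i$ and $n_l$ is the smaller of the two sums of turning angles between the indices $i$ and $l$. The triangle inequality for angles in Hilbert space applies to both sums, and gives

$$\angle(n_i,n_l)\ge\lim_j\angle_0(b_i^j,b_l^j).\tag{6}$$

*Step 2. The limit energy.* Let $t_j=\min_i|b_i^j|$. Call the index $i$ *weak* if $b_i^j/t_j$ converges to a vector $\beta_i$, and *strong* if $|b_i^j|/t_j\to\infty$. There is at least one weak index, and $|\beta_i|\ge1$.

The functions $\phi(t_j\,\cdot)/\phi(t_j)$ converge locally uniformly, either to $t^p$ or to a rescaling of $\phi$. The limit satisfies (H1). Let $d_\infty$ and $\Phi_\infty$ be its distance and embedding, with $\Phi_\infty(0)=0$. For weak $i$, put

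$$\tau_i=d_\infty(0,\beta_i),\qquad P_i=\tau_in_i.$$

Suppose that $l$ is strong. Then $t_j\to0$, and $d(0,b_l^j)/\phi(t_j)\to\infty$ by (H2). For weak $i$, any fixed $T$ and large $j$, inequality (2) gives

$$|d(b_i^j,b_l^j)-d(0,b_l^j)|\le C\,\frac{\phi(Tt_j)}T=\big(CT^{p-1}+o(1)\big)\phi(t_j),$$

with $C$ independent of $T$. Letting $T\to\infty$, we find

$$d(b_i^j,b_l^j)-d(0,b_l^j)=o(\phi(t_j)).\tag{7}$$

By the law of cosines, $\angle_0(b_i^j,b_l^j)\to\pi/2$. Thus (6) yields

$$d_\infty(\beta_i,\beta_l)\le|P_i-P_l|\quad(i,l\text{ weak}),\qquad P_i\cdot n_l\le0\quad(i\text{ weak},\ l\text{ strong}).\tag{8}$$

Let $v$ be a polygonal partition of $Q$ with colors among the $\beta_i$. We claim that

$$\mathcal E(v):=\int_{S_v\cap Q}d_\infty(v^+,v^-)\,d\mathcal H^1+\sum_{i\text{ weak}}\int_{\Gamma_i}d_\infty(v,\beta_i)\,d\mathcal H^1\ \ge\sum_{i\text{ weak}}\tau_i\ell_i.\tag{9}$$

To see this, extend $v$ outside $Q$ along the rays from an interior point, so that its interfaces meet $\partial Q$ in finitely many points. Replace each color $\beta_i$ by one corresponding color $b_i^j$, and use the result inside $U_j$ as a competitor for $u_j$. Now divide (5) by $r_j\phi(t_j)$. The change on the strong edges tends to zero by (7). The volume term is $O(\Lambda_jr_jt_j/\phi(t_j))$, which also tends to zero. The remaining terms converge to those of (9).

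*Step 3. Dividing the region among its neighbors.* Choose $x_i\in\Gamma_i$ and define

$$\rho(x)=\min_{i\text{ weak}}P_i\cdot(x-x_i).$$

This function is concave, positive in $Q$, and zero on the weak sides. Let $v=\beta_i$ where $\nabla\rho=P_i$.

If two weak indices have $n_i=n_l$, then $\beta_i=\beta_l$, by (8) and the strict triangle inequality. Hence $v$ is well defined, and it has trace $\beta_i$ on each weak side $\Gamma_i$ of positive length.

The measure $-\Delta\rho$ is carried by the interfaces between the affine pieces of $\rho$, where it has density $|P_i-P_l|$. By (8) and the divergence theorem,

$$\mathcal E(v)\le-\Delta\rho(Q)=\sum_{i\text{ weak}}\tau_i\ell_i+\sum_{l\text{ strong}}\int_{\Gamma_l}\nabla\rho\cdot n_l\,d\mathcal H^1\le\sum_{i\text{ weak}}\tau_i\ell_i.$$

By (9), equality holds throughout. Therefore:

(a) $v$ minimizes $\mathcal E$ among polygonal partitions with colors among the $\beta_i$;

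(b) $d_\infty(\beta_i,\beta_l)=|P_i-P_l|$ across each interface between two affine pieces;

(c) $\nabla\rho$ is tangent to each strong side of positive length.

*Step 4. The maximum of $\rho$.* Let $x_0$ be a maximum point of $\rho$ in $\overline Q$.

Suppose first that $x_0\in Q$. The affine pieces form sectors around $x_0$, and $0$ is a convex combination of their gradients $P_i$. There are at least two sectors, and consecutive ones have different colors by (b). By (a) and Lemma 3.1 there are at most three, so any two are adjacent. By (b), their vectors $P_i$ have the same Gram matrix as the vectors $\Phi_\infty(\beta_i)$. Hence $\Phi_\infty(0)$ is a convex combination of the $\Phi_\infty(\beta_i)$. This contradicts affine independence.

Suppose now that $x_0\in\partial Q$. Since $\rho(x_0)>0$, the boundary near $x_0$ consists of strong sides. It leaves $x_0$ in two unit directions $e,e'$, which form an angle $\alpha\in(0,\pi]$. Relabel the sectors at $x_0$ as $1,\dots,n$, from $e$ to $e'$. By (c) and the maximality of $x_0$,

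$$P_1=-\tau_1e,\qquad P_n=-\tau_ne'.$$

In particular $P_1\ne P_n$, so $n\ge2$. Let $e_i$ be the direction of the interface between sectors $i$ and $i+1$, and put

$$F=\sum_{i<n}d_\infty(\beta_i,\beta_{i+1})\,e_i.$$

This vector points into $Q$. By (b) and concavity, one rotation through a right angle sends each term of the sum to $P_i-P_{i+1}$. Thus $|F|=|P_1-P_n|$.

Move the common endpoint of these interfaces to $x_0+\delta F/|F|$, keeping them fixed outside a small disc. Join the new endpoint to the nearest point of $\partial Q$ by an interface between $\beta_1$ and $\beta_n$. This interface has length at most $\delta\sin(\alpha/2)$, and strong sides carry no energy. By (a) and (8),

$$|P_1-P_n|\le\sin(\alpha/2)\,d_\infty(\beta_1,\beta_n)\le\sin(\alpha/2)\,|P_1-P_n|.$$

Hence $\alpha=\pi$ and $d_\infty(\beta_1,\beta_n)=|P_1-P_n|=\tau_1+\tau_n$. This contradicts the strict triangle inequality. ∎

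**Corollary 3.3.** *For every $k$ there is $c_k'>0$, depending only on $k,\phi,L$, with the following property. If $U$ has at most $k$ edges, $x\in\overline U$ and $0<r\le c_k'/\Lambda$, then $U\cap B_{4r}(x)$ contains a disc of radius $c_k'r$.*

*Proof.* Either $B_r(x)\subset U$, or $B_r(x)$ meets $\partial U$. In the second case, Proposition 2 allows us to follow $\partial U$ for a length $r$ from a point of $B_r(x)$. This path contains an arc of a single edge of length $r/(k+1)$, to which we apply Lemma 3.2. ∎

### 3.4. Proof of Theorem 2.1

*Counting the regions.* Let $K$ be finite and let $u$ be $\Lambda$-minimal, with $N$ regions and $V$ vertices. Let $n_U$ and $b_U$ be the numbers of vertices and boundary components of a region $U$. Then $\sum n_U=3V$, and Euler's formula on the torus gives $\sum\chi(\overline U)=V/2$. Since $\chi(\overline U)\le2-b_U$,

$$\sum_U(n_U+6b_U)\le12N.\tag{10}$$

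A region has at most $n_U+b_U$ edges, so at least half of the regions have at most $24$ edges. By Corollary 3.3, each of these has area at least $c\Lambda^{-2}$. Hence

$$N\le C\Lambda^2,\qquad C=C(\phi,L).\tag{11}$$

*Proof of i).* Let $K$ now be compact. By Lemma 2.4 i), there is a minimizing sequence whose terms have finite color sets $K_n\subset K$. By Lemma 2.4 ii), $J$ has a minimizer $u_n$ on $X(K_n)$. By (11), $u_n$ has at most $C\Lambda^2$ colors. A second application of Lemma 2.4 ii) gives a minimizer on $X(K)$.

*Proof of ii).* Let $u$ be any minimizer. Take $v_n$ as in Lemma 2.4 i), with color sets $K_n$. Let $u_n$ minimize $R(v)+2\Lambda\|v-u\|_1$ on $X(K_n)$. Then $u_n$ is $2\Lambda$-minimal in $X(K_n)$, so it has at most $4C\Lambda^2$ colors. By (5),

$$R(u)+\Lambda\|u_n-u\|_1\le R(u_n)+2\Lambda\|u_n-u\|_1\le R(v_n)+2\Lambda\|v_n-u\|_1\le R(u)+o(1).$$

Thus $u_n\to u$, and $u$ has finitely many colors. It is $\Lambda$-minimal among maps with these colors, so Proposition 1 and (11) apply to $u$ itself.

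*Proof of iii).* Suppose that the claim fails for some $\phi,L,\Lambda$. Then there are $\Lambda$-minimal regular segmentations $u_j$, each with an edge whose contrast tends to zero. Comparison with a constant shows that $R(u_j)$ is bounded. By (11) and Lemma 2.4, we may assume the following.

- Each $u_j$ has $N$ regions $U_i^j$, and their adjacency relations do not depend on $j$.
- After an isometry, their colors $a_i^j$ lie in $\mathbb R^N$ and converge to colors $a_i$.
- The sets $\overline{U_i^j}$ converge in the Hausdorff distance to connected compact sets $Z_i$.
- The maps $u_j$ converge in $L^1$ to a map $u$.

The map $u$ is $\Lambda$-minimal among maps with its own colors. To see this, replace each color of a competitor by an approximating color $a_i^j$ and pass to the limit in (5). By Proposition 1, $u$ is a regular segmentation. In particular, distinct regions of $u$ with the same color have disjoint closures.

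By (10), Corollary 3.3 applies to every $U_i^j$ with $k=12N$. So each point of $Z_i$ lies in the closure of a region of $u$ with color $a_i$. Since $Z_i$ is connected, it lies in the closure of a single such region $\omega(i)$. If $U_i^j$ and $U_l^j$ are adjacent and $a_i=a_l$, then $Z_i\cap Z_l\ne\emptyset$, and hence $\omega(i)=\omega(l)$.

Let $\omega$ be the region associated in this way with the vanishing edge. Put

$$I=\{i:\omega(i)=\omega\},\qquad t_j=\max_{i,l\in I}|a_i^j-a_l^j|.$$

Then $0<t_j\to0$. Every edge between a region indexed by $I$ and any other region has contrast at least some $c_0>0$, for large $j$.

By Corollary 3.3, along a subsequence each $U_i^j$ with $i\in I$ contains a fixed disc compactly contained in $\omega$. Choose a connected Lipschitz open set $\omega'\Subset\omega$ containing these discs. For large $j$, only regions indexed by $I$ meet $\omega'$. Poincaré's inequality gives $|Du_j|(\omega')\ge ct_j$. All jumps in $\omega'$ have size at most $t_j$, so

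$$R(u_j;\omega')\ge c\,\phi(t_j).$$

Now give all regions indexed by $I$ the color of one of them. This removes $R(u_j;\omega')$. By (2), it multiplies the cost of each remaining edge by at most $1+t_j/c_0$. Hence (5) yields $c\,\phi(t_j)\le Ct_j$. This contradicts $\phi(t)/t\to\infty$. ∎

## 4. Potentials with finite slope

We now assume (H1) and (H3). After multiplying $\phi$ by a constant, we have $\phi'(0)=1$. The function $W(a)=\frac12\phi(|a|)^2$ then belongs to $C^{2,1}_{\rm loc}(\mathbb R^2)$, and $D^2W(0)=I$.

After a translation, $K$ contains a closed disc $B\subset\mathbb R^2\times\{0\}$ centered at $0$. We take it so small that $|D^2W-I|\le1/200$ on $B$. We shall construct an image $u$ and a bounded $\mathbb R^2$-valued function $g$ such that

$$R(v)\ge R(u)+\int g\cdot(v-u)\,dx-C\|v-u\|_2^2\tag{12}$$

for all $v\in X(B)$ with finitely many values.

A similarity of the domain only changes $g$ and $C$, so we may take $\Omega$ to be a large square centered at the origin. The construction depends on a small parameter $\varepsilon$. The constants $c,C$ do not depend on $\varepsilon$, on $v$, or on the indices of regions and vertices.

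### 4.1. The image

Identify $\mathbb R^2$ with $\mathbb C$ and put

$$q=10^{-3},\qquad z_k=(qe^{2\pi i/3})^k,\quad k\ge0.$$

These points lie on three rays. The triangles $(z_k,z_{k+1},z_{k+3})$ and $(z_k,z_{k+2},z_{k+3})$ tile the triangle $(z_0,z_1,z_2)$ with the origin removed.

The closed circumscribed disc of each tile contains no other point $z_l$. Indeed, the origin has power $q^{2k+3}$ with respect to its circle. The disc therefore meets the ray of $z_k$ at distances $[q^{k+3},q^k]$ from the origin, and the ray of the remaining vertex at distances $[q^{k+2},q^{k+1}]$. It misses the third ray, because it is convex and does not contain the origin.

This tiling is thus the Delaunay triangulation of the $z_k$, and the dual Voronoi diagram has the following properties.

- All its vertices are triple.
- Cells $k$ and $l$ share an edge exactly when $0<|k-l|\le3$, and this edge is normal to $z_k-z_l$.
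- For $k\ge3$, cell $k$ is a fixed convex hexagon, at positive distance from the origin, multiplied by $z_{k-3}$.
- The only unbounded edges are the three half-lines between cells $0$, $1$ and $2$.

Outside a disc containing all the vertices, we bend the three half-lines into disjoint smooth arcs that end at one new vertex. At this vertex, cell $i$ is given the opening $\pi$ minus the angle of the triangle $(z_0,z_1,z_2)$ at $z_i$. We choose $\Omega$ so that it contains the resulting network at distance more than $1$ from $\partial\Omega$.

The colors will be $a_k=\varepsilon z_k$. Let $y$ be a vertex with cells $i<j<l$, and put $r_y=q^i$. The triangles $(z_i,z_j,z_l)$ have only three shapes, and $\phi(t)=t+O(t^2)$. We can therefore choose points $p_i,p_j,p_l\in\mathbb R^2$, depending on $y$, such that

$$|p_n-p_{n'}|=d(a_n,a_{n'}),\qquad |p_n-a_n|\le C(\varepsilon r_y)^2\qquad\text{for } n,n'\in\{i,j,l\}.$$

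We now bend the three edges at $y$ through angles $O(\varepsilon r_y)$, within the first quarter of their length and with bounded curvature. At a Voronoi vertex, we do this so that the normal at $y$ from cell $n$ to cell $n'$ has the direction of $p_{n'}-p_n$. At the new vertex, we do it so that (4) holds. The same relation between normals and directions then holds there after an orthogonal transformation.

For small $\varepsilon$ the network stays embedded. Let $\Gamma$ be its closure, let $U_k$ be the modified cells, and define

$$u=a_k\quad\text{on } U_k.$$

For $k\ge3$, the sets $q^{-k}U_k$ are uniformly bi-Lipschitz images of a fixed hexagon. On $U_k$ we have $cq^k\le|x|\le Cq^k$. The perimeters are summable, so $u\in X(B)$ and $R(u)<\infty$. Property i) of Theorem 2.2 is clear.

### 4.2. An energy identity

Fix a vertex $y$ with cells $i,j,l$. Project $\Phi(a)$ orthogonally onto the plane through $\Phi(a_i),\Phi(a_j),\Phi(a_l)$, and identify this plane isometrically with $\mathbb R^2$ by $\Phi(a_n)\mapsto p_n$. This defines a map $\Psi_y:B\to\mathbb R^2$ with

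$$|\Psi_y(a)-\Psi_y(b)|\le d(a,b),\qquad\Psi_y(a_n)=p_n.\tag{13}$$

For $n=j,l$, polarization shows that, up to an additive constant,

$$(p_n-p_i)\cdot\Psi_y(a)=W(a-a_i)-W(a-a_n)=(a_n-a_i)\cdot\int_0^1\nabla W\big(a-a_n+s(a_n-a_i)\big)\,ds.$$

Since $D^2W$ is Lipschitz and the triangles are uniformly nondegenerate, it follows that

$$|D\Psi_y-D^2W|\le C\varepsilon r_y,\qquad\mathrm{Lip}(D\Psi_y)\le C\qquad\text{on } B.\tag{14}$$

There is a field $O_y(x)$ of orthogonal matrices, with Lipschitz constant at most $C$, such that on each edge ending at $y$

$$O_y\,[\Psi_y(u)]=d(u^+,u^-)\,\nu_u.\tag{15}$$

At $y$ itself a single matrix works for all three edges, by the way they were bent. It is the identity if $y$ is a Voronoi vertex. Along each edge, we compose it with the rotation through which the normal has turned. The angle of this rotation is a Lipschitz function on the three edges, and we extend it to the plane with the same Lipschitz constant.

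Next, choose a Lipschitz partition of unity $(\chi_y^0)$ on $\overline\Omega\setminus\{0\}$ such that:

- $\chi_y^0$ is supported in $\{r_y/C\le|x|\le Cr_y\}$, and $|\nabla\chi_y^0|\le C/r_y$;
- $\chi_y^0$ vanishes on every edge that does not end at $y$.

Such a partition exists. By self-similarity, all edges that meet a disc $B_{c|x|}(x)$ end at one vertex $y$, with $r_y$ comparable to $|x|$. It therefore suffices to normalize the distance functions to the sets on which the $\chi_y^0$ must vanish. Put

$$\eta=\min\{1,\mathrm{dist}(\cdot,\Gamma)\},\qquad \chi_y=(1-\eta)\chi_y^0,\qquad h_y=-\mathrm{div}(\chi_yO_y^T),$$

where the divergence acts on rows. Each point lies in a bounded number of supports, and $|h_y|\le C/r_y$. Moreover, $|O_y-I|\le Cr_y$ on the support of $\chi_y$. Hence

$$h:=\sum_yh_y=\nabla\eta-\sum_y\mathrm{div}\big(\chi_y(O_y^T-I)\big)\quad\text{satisfies}\quad |h|\le C.$$

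For $v\in X(B)$ with $R(v)<\infty$, define

$$E_y=\int_{S_v}\chi_y\Big(d(v^+,v^-)-\nu_v\cdot O_y[\Psi_y(v)]\Big)d\mathcal H^1,\qquad E=\int_{S_v}\eta\,d(v^+,v^-)\,d\mathcal H^1+\sum_yE_y.$$

The integrands are nonnegative by (13). By (15), $E=0$ when $v=u$. The chain rule and integration by parts give

$$R(v)=E+\int H(x,v)\,dx,\qquad H(x,a)=\sum_yh_y(x)\cdot\Psi_y(a).\tag{16}$$

The integral converges because $|H|\le C/|x|$.

Write $H=h\cdot\nabla W(a)+H_1$. By (14), $|\nabla_aH_1|\le C\varepsilon$, and $\nabla_aH_1$ has Lipschitz constant at most $C/|x|$ in $a$. Thus

$$g(x)=\nabla_aH(x,u(x))$$

is bounded. Subtracting (16) for $u$ from (16) for $v$, and expanding in $a$, we obtain

$$R(v)-R(u)\ge E+\int g\cdot(v-u)\,dx-C\|v-u\|_2^2-C\int\min\Big\{\frac{|v-u|^2}{|x|},\,\varepsilon|v-u|\Big\}dx.\tag{17}$$

### 4.3. Rigidity of the colors

The last term of (17) is not controlled by the fidelity term alone. The next lemma absorbs it into $E$, and it is here that two channels are essential.

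**Lemma 4.1.** *For every $v\in X(B)$ with finitely many values,*

$$\int\min\Big\{\frac{|v-u|^2}{|x|},\,\varepsilon|v-u|\Big\}dx\le C\varepsilon E+C\|v-u\|_2^2.$$

*Proof.* By (14), we can fix $k_0\ge5$, independently of $\varepsilon$, such that

$$|O_y(x)D\Psi_y(a)-I|\le\frac1{100}\qquad(x\in\operatorname{supp}\chi_y,\ a\in B)\tag{18}$$

for every vertex $y$ of a cell $U_k$ with $k\ge k_0$. Let $v_k$ be the mean of $v$ on $U_k$, and put

$$\xi_k=v_k-a_k,\qquad\zeta_k=|\xi_k|,\qquad w_k=\int_{U_k}|v-v_k|\,dx.$$

On a bounded Lipschitz domain $U$, the weighted Poincaré inequality of [3] bounds the $L^1$ distance of $v$ from its mean by $C\int_U\mathrm{dist}(x,\partial U)\,d|Dv|$. The inequality is invariant under scaling and stable under bi-Lipschitz maps. Hence

$$\sum_{k\ge3}w_k\le CE.\tag{19}$$

*Step 1. One edge.* Let $k\ge k_0$ and $l\in\{k-1,k-2\}$. The middle part of the edge between $U_l$ and $U_k$ is straight, with normal $\nu=(z_k-z_l)/|z_k-z_l|$. For one of its endpoints $y$, we have $\chi_y\ge1/4$ on a disc of radius $cq^k$ around its midpoint. For small $c$ this disc meets $\Gamma$ only in the straight part.

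Choose $\varphi$ supported in the disc, with $0\le\varphi\le1/4$ and $|\nabla\varphi|\le Cq^{-k}$, whose integral along the edge is $c'q^k$. Let $T_\beta$ be the rotation through the angle $\beta$. By (13), $d(v^+,v^-)\ge\nu_v\cdot T_\beta O_y[\Psi_y(v)]$. Therefore

$$E_y\ge\int_{S_v}\varphi\;\nu_v\cdot(T_\beta-I)O_y[\Psi_y(v)]\,d\mathcal H^1.$$

After an integration by parts, the right-hand side is the integral of $\Psi_y(v)$ against a function bounded by $C|\beta|q^{-k}$. Replacing $v$ by $v_k$ on $U_k$ and by $v_l$ on $U_l$ changes it by at most $C|\beta|q^{-k}(w_k+w_l)$.

The matrix $O_y$ is constant along the straight part of the edge. With this value of $O_y$, put $Y=O_y(\Psi_y(v_k)-\Psi_y(v_l))$. We have shown that

$$c'q^k\;\nu\cdot(T_\beta-I)Y\le E_y+C|\beta|q^{-k}(w_k+w_l).$$

Using both senses of rotation, we find that for $0<\beta\le1/100$

$$|Y\cdot\nu^\perp|\le\beta|Y|+\frac{CE_y}{\beta q^k}+Cq^{-2k}(w_k+w_l).$$

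On the other hand, (15) and (18) give

$$\big|Y-d(a_k,a_l)\nu-(\xi_k-\xi_l)\big|\le\frac{\zeta_k+\zeta_l}{100}.$$

In particular, $|Y|\le C\varepsilon q^k+2(\zeta_k+\zeta_l)$. Take $\beta=\min\{1/100,\ q^{-k}\sqrt{E_y/\varepsilon}\}$, or let $\beta\downarrow0$ if $E_y=0$. We obtain

$$|\xi_k\cdot\nu^\perp|\le\zeta_l+\frac3{100}(\zeta_k+\zeta_l)+C\sqrt{\varepsilon E_y}+Cq^{-2k}(E_y+w_k+w_l).\tag{20}$$

*Step 2. Two edges.* The normals $\nu,\nu'$ for $l=k-1$ and $l=k-2$ form an angle within $10^{-2}$ of $2\pi/3$. Hence $\zeta_k\le2(|\xi_k\cdot\nu^\perp|+|\xi_k\cdot\nu'^\perp|)$. Adding the two inequalities (20), we get

$$\zeta_k\le3\zeta_{k-1}+3\zeta_{k-2}+C\sqrt{\varepsilon e_k}+Cq^{-2k}e_k,\tag{21}$$

where $e_k$ is the sum of $w_k+w_{k-1}+w_{k-2}$ and of the $E_y$ over the vertices of $U_k$. By (19), $\sum_{k\ge k_0}e_k\le CE$.

*Step 3. Summation.* Let $F_k(s)=\min\{q^ks^2,\ \varepsilon q^{2k}s\}$. This function is increasing, $F_k\le qF_{k-1}$, and $F_k(ts)\le t^2F_k(s)$ for $t\ge1$. Bounding the right-hand side of (21) by four times its largest term gives

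$$F_k(\zeta_k)\le144\,q\,\big(F_{k-1}(\zeta_{k-1})+F_{k-2}(\zeta_{k-2})\big)+C\varepsilon e_k.$$

The series $\sum F_k(\zeta_k)$ converges because the $\zeta_k$ are bounded. Since $288q<1$, summing over $k$ yields

$$\sum_{k\ge k_0}F_k(\zeta_k)\le C\varepsilon E+C(\zeta_{k_0-1}^2+\zeta_{k_0-2}^2)\le C\varepsilon E+C\|v-u\|_2^2.$$

Finally, $s\mapsto\min\{s^2/|x|,\varepsilon s\}$ is $2\varepsilon$-Lipschitz. For $k\ge k_0$, the integral in the statement over $U_k$ is therefore at most $CF_k(\zeta_k)+2\varepsilon w_k$. On the remaining cells we have $|x|\ge c$. Together with (19), this proves the lemma. ∎

### 4.4. Proof of Theorem 2.2

Fix $\varepsilon$ so small that the multiple of $\varepsilon E$ supplied by Lemma 4.1 is absorbed by $E$ in (17), and that $u$ takes values in $\frac12B$. This proves (12).

For large $\lambda$, the datum $f=u+g/\lambda$ takes values in $B$, and

$$\frac\lambda2\big(|v-f|^2-|u-f|^2\big)=\frac\lambda2|v-u|^2-g\cdot(v-u).$$

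If also $\lambda\ge4C$, then (12) gives $J(v)\ge J(u)+\frac\lambda4\|v-u\|_2^2$ for all $v\in X(B)$ with finitely many values.

Now let $v\in X(K)$ have finitely many values, and let $\Pi$ be the nearest-point projection onto $B$. Then $R(\Pi v)\le R(v)$ and $|v-f|^2\ge|\Pi v-f|^2+|v-\Pi v|^2$. Hence

$$J(v)\ge J(u)+\frac\lambda4\|\Pi v-u\|_2^2+\frac\lambda2\|v-\Pi v\|_2^2\ge J(u)+\frac\lambda8\|v-u\|_2^2.$$

Lemma 2.4 i) extends this inequality to all of $X(K)$. ∎

## 5. Conclusions

For the planar continuum model and potentials satisfying (H1), we have compared two behaviors at the origin. A power-like singularity, together with (H0), forces every minimizer to be a finite segmentation with neat edges, for any number of channels. A potential that is $C^3$ up to the origin does not guarantee finiteness once there are two channels. In particular, the common replacement of $t^p$ by $(\delta+t)^p-\delta^p$ loses the guarantee for every $\delta>0$.

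Several questions remain open. The constants in Theorem 2.1 come from compactness arguments and are not explicit. Its proof is two-dimensional, and we have not transferred it to pixel grids. The datum in Theorem 2.2 is bounded, and we do not know whether it can be chosen continuous. Finally, potentials such as $t\ln(1+1/t)$ satisfy neither (H2) nor (H3). It would be interesting to know whether, under (H1), infinite slope at the origin already implies finite segmentation.

## Appendix A. Proof of Lemma 2.4

i) Divide $\mathbb R^m$ into cubes of side $\delta$ by a uniformly translated random grid. Choose a point of $K$ in each cube that meets $K$, and round $u$ to these points. The result $v$ has finitely many values and is within $\sqrt m\,\delta$ of $u$.

Since $Du$ is concentrated on $S_u$, the coarea formula for each component of $u$ shows that almost surely $v\in BV$ and $S_v\subset S_u$, up to an $\mathcal H^1$-null set. By Fubini's theorem, almost surely the traces $u^\pm$ avoid the faces of the grid $\mathcal H^1$-almost everywhere. The traces of $v$ are then the rounded traces of $u$.

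Two colors at distance $t$ fall in different cubes with probability at most $\min\{1,\sqrt m\,t/\delta\}$. So, with $t=|[u]|$, some grid satisfies

$$R(v)\le\int_{S_u}\min\{1,\sqrt m\,t/\delta\}\;\phi(t+2\sqrt m\,\delta)\,d\mathcal H^1.$$

The integrand is at most $(1+2m)\phi(t)$, because $\phi(t)/t$ decreases. It tends to $\phi(t)$ as $\delta\to0$, and dominated convergence applies.

ii) We have $|Du_n|\le(L/\phi(L))\,R(u_n;\cdot)$, which gives compactness in $L^1$. The limit has at most $N$ values, so it belongs to $X(K)$.

Along a subsequence realizing the lower limit, let $\mathfrak m$ be a weak limit of the measures $R(u_n;\cdot)$. For each color $a$, the triangle inequality gives $|D\,d(a,u_n)|\le R(u_n;\cdot)$. Hence $|D\,d(a,u)|\le\mathfrak m$. On the part of $S_u$ where $u^+=a$, the left-hand side equals $R(u;\cdot)$. Letting $a$ range over the values of $u$, we obtain $R(u;\cdot)\le\mathfrak m$. ∎

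## Appendix B. Proof of Proposition 1

In this appendix the constants may depend on the finite set $K$ and on $\Lambda$.

*Step 1. Elimination of rare colors* (compare [11, 20]). Let $K_0\subset K$ have one or two elements, and put $V=\{u\notin K_0\}$. We claim that $|V\cap B_{r/2}|=0$ whenever $r$ and $r^{-2}|V\cap B_r|$ are small enough.

There are $\delta>0$ and a random map $\pi:K\to K_0$ fixing $K_0$ such that

$$\mathbb E\,d(\pi a,\pi b)\le d(a,b)-\delta\qquad\text{if } a\ne b \text{ and } \{a,b\}\not\subset K_0.$$

This is clear if $K_0$ has one element. If $K_0=\{a_0,a_1\}$, project $\Phi(a)$ onto the segment $[\Phi(a_0),\Phi(a_1)]$ and round to an endpoint, using one uniformly distributed threshold for all colors. The expected distance equals the distance between the projections. It is strictly smaller than $d(a,b)$, by affine independence.

Let $y(s)=|V\cap B_s|$. Replacing $u$ by $\pi u$ in $B_s$ and taking expectations in (5), we get for almost every $s$

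$$\delta\,\mathrm{Per}(V;B_s)\le\phi(L)\,y'(s)+\Lambda L\,y(s).$$

For small $r$, the isoperimetric inequality then gives $\sqrt y\le Cy'$ on $(0,r)$. If $y(r/2)>0$, integration yields $y(r)\ge cr^2$. This proves the claim.

*Step 2. Blow-ups.* Take any point as the origin and let $e(r)=R(u;B_r)$. For almost every $r$, the trace of $u$ on $\partial B_r$ has finitely many jumps. Let $\Theta(r)$ be the sum of their costs. Comparison with the cone over this trace gives $e(r)\le r\,\Theta(r)+Cr^2$. With $e_\vartheta$ denoting the angular unit vector, slicing by circles then yields

$$\frac{e(s)}s-\frac{e(r)}r+C(s-r)\ge\int_{S_u\cap(B_s\setminus B_r)}\frac{1-|\nu_u\cdot e_\vartheta|}{|x|}\,d(u^+,u^-)\,d\mathcal H^1$$

for small $r<s$. Thus $e(r)/r$ is bounded, and the integral converges at the origin.

The maps $u(r\,\cdot)$ therefore have subsequential limits in $L^1_{\rm loc}$ as $r\to0$. Their radial derivatives tend to zero on annuli, by the Cauchy–Schwarz inequality. So every limit is constant on finitely many sectors.

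Every limit is also locally minimizing. Indeed, a competitor can be glued to $u(r\,\cdot)$ along a circle on which the traces converge, the volume term in (5) vanishes after rescaling, and $R$ is lower semicontinuous. By Lemma 3.1, the limit is a constant, two half-planes, or three sectors satisfying (4).

*Step 3. Local structure.* If some limit is constant, then $u$ is constant near the origin by Step 1.

Near any point where a limit has a single straight interface, Step 1 shows that the rescaled maps eventually take only two values $a,b$. By (5), the set $F=\{u=a\}$ then satisfies

$$\mathrm{Per}(F)\le\mathrm{Per}(F')+\frac{\Lambda|a-b|}{d(a,b)}\,|F\triangle F'|$$

for local modifications $F'$. By the regularity theory of such sets [12, Chapter 26], the rescaled boundary is locally a single $C^1$ graph, and it converges in $C^1$ to the straight interface. The first variation bounds the curvature of $\partial F$ by $\Lambda|a-b|/d(a,b)\le\kappa$. In particular, if some limit consists of two half-planes, the origin lies on a single $C^{1,1}$ edge.

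In the remaining case every limit has three rays. By the preceding paragraph and Step 1, for every small $r$ the jump set in $B_{2r}\setminus B_r$ consists of three almost radial arcs. These join into three arcs of finite length and bounded curvature that end at the origin. They have tangents there, and the tangents satisfy (4).

Every point of $\mathbb T$ thus has a neighborhood of one of these three types. The compactness of $\mathbb T$ completes the proof. ∎
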